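# Gaussian Variational Inference at Any Rank: Exactly Decorrelated Weight Samples in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) for neural networks needs a separate weight sample for each example in a minibatch, since otherwise the gradient variance stops falling with the batch size. For a Gaussian posterior of rank $K$ over $D$ weights, $B$ such samples cost $KBD$ operations, which has kept the usable rank very small. We show that, up to logarithmic factors, $(K+B)D$ operations suffice, with no change in the mean or covariance of the gradient. More generally, for any covariance factor we draw samples that are exactly Gaussian and exactly pairwise independent, in time nearly linear in the sizes of the factor, the noise and the output. The method covers convolutional layers, correlations between layers and full covariance. For dense factors we also show that exact $t$-wise independence has nearly linear circuits, with overhead polynomial in $t$, whereas full independence is as hard as matrix multiplication for linear samplers. As an application, full-covariance black-box VI for a well-conditioned log-concave posterior reaches any fixed relative accuracy with $\tilde O(D^2)$ arithmetic, nearly the cost of writing down the answer.

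## 1 Introduction

Posteriors over the weights of a neural network are strongly correlated, but most variational methods ignore this. One reason is a conflict between cost and noise. Sharing one weight sample across a minibatch is cheap and gives noisy gradients. Drawing one sample per example reduces the noise and multiplies the sampling cost by the batch size. The local reparametrization trick [2] resolves the conflict for diagonal covariances in fully connected layers.

Tomczak, Swaroop and Turner [1] extended that trick to covariances that are diagonal plus rank $K$, at the price of $K$ extra forward passes. They suggest that the ranks they could afford may be too small to help on large networks, and they identify the running time as the obstacle to larger ones. For convolutions, their treatment of the diagonal is also only approximate. This raises a basic question. Must every example pay for every direction of correlation?

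We prove that it need not. A whole minibatch can pay for the covariance once, up to logarithmic factors, while its gradient has exactly the mean and covariance given by independent samples. This holds for every likelihood and every sparsity pattern of the covariance factor (Theorem 1). We then extend the result to higher moments for dense factors (Theorem 2) and identify the barrier to full independence (Theorem 3). Finally, we reduce the arithmetic cost of full-covariance VI from cubic to nearly quadratic (Theorem 4). The results concern operation counts, and we report no experiments.

## 2 Weight sampling in variational inference

Let $\theta\in\mathbb R^D$ be the weights and $\ell_i(\theta)$ the log likelihood of example $i$. We write the variational posterior $q$ as
$$\theta=\mu+A\epsilon,\qquad \epsilon\sim\mathcal N(0,I_M),$$
where $A\in\mathbb R^{D\times M}$ has $P$ stored entries in fixed positions. The parameters $\lambda=(\mu,A)$ maximize the evidence lower bound
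$$\mathcal L(\lambda)=\sum_i\mathbb E\,\ell_i(\mu+A\epsilon)-\mathbb D_{KL}(q\,\|\,p).$$
The family of [1] has $A=[\sqrt\alpha\,V,\ \mathrm{diag}(\sigma)]$ with $V\in\mathbb R^{D\times K}$, so $P=(K+1)D$. Block-diagonal, banded, sparse Cholesky and full covariances are other examples. All of them have $M\le2D$.

**Minibatch gradients.** Give example $b$ the noise $\epsilon_b$ and put $g_b=\nabla\ell_b(\mu+A\epsilon_b)$. Up to scaling, the estimated gradient of the reconstruction term is
$$\hat\nabla_\mu=\sum_{b=1}^B g_b,\qquad \hat\nabla_A=\sum_{b=1}^B g_b\epsilon_b^\top,\tag{1}$$
where $\hat\nabla_A$ is restricted to the stored entries. Let $E\in\mathbb R^{B\times M}$ have rows $\epsilon_b^\top$. Sampling applies $E$ to each row of $A$, and forming $\hat\nabla_A$ applies $E^\top$. Done directly, both cost $PB$ operations.

**How much independence is needed.** The covariance of (1) depends only on the laws of the pairs $(\epsilon_b,\epsilon_{b'})$, an observation that also motivates Flipout [3]. We therefore want a matrix with pairwise independent Gaussian rows and a fast multiplication algorithm.

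The usual way of recycling Gaussian variables cannot provide one. Suppose that, given some auxiliary signs or permutations, the rows are jointly Gaussian and each is $\mathcal N(0,I)$. If $C$ is the conditional cross-covariance of two rows, then
$$\mathrm{Cov}(\epsilon_{b,i}^2,\epsilon_{b',j}^2)=2\,\mathbb E\,C_{ij}^2 .$$
Pairwise independence forces $C=0$, and then all the rows are independent.

**Model of computation.** Real arithmetic, elementary functions, and draws from uniform, Gaussian and chi distributions have unit cost. Constants that depend only on $B$ are precomputed. The notation $\tilde O$ hides a factor $(\log B)^c$ for an absolute constant $c$. A *linear circuit* is a sequence of additions and multiplications by constants, and its size is the number of steps. Transposing a circuit changes its size by at most a constant times the number of its inputs and outputs [22].

## 3 Methods

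We state the results and their main ideas here. The proofs are in Appendix A.1.

**Exact pairwise independence for any factor.**

**Theorem 1.** *For all $B\ge2$ and $M\ge1$ there is a random matrix $E\in\mathbb R^{B\times M}$ with the following properties.*

1. *Each row has law $\mathcal N(0,I_M)$, and any two rows are independent.*
2. *A representation of $E$ can be drawn exactly with $\tilde O(BM)$ expected operations and $\tilde O(B+M)$ expected memory.*
3. *For each fixed set $I$ of columns, multiplying a vector by the submatrix $E_I$ or by $E_I^\top$ takes $\tilde O(|I|+B)$ expected operations.*

*Consequently, for every $A$ with $P$ stored entries, $B$ pairwise independent samples from $\mathcal N(\mu,AA^\top)$ can be drawn with $\tilde O(P+B(D+M))$ expected operations.*

When $M=O(D)$, this is the cost of reading $A$ and writing the samples, up to logarithmic factors. The key to the theorem is a very short Fourier expansion whose distribution is almost Gaussian.

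**Lemma 1.** *For every even $m\ge2$ there is a random variable*
$$X=Q(\xi)+\tau'\sum_{r=1}^R\cos\vartheta_r\tag{2}$$
*within total variation distance $\mathrm{poly}(m)2^{-m}$ of $\mathcal N(0,1)$. Here the $\xi_i$ are uniform signs and the $\vartheta_r$ are uniform angles, all independent. The multilinear polynomial $Q$ has $\mathrm{poly}(m)$ variables and monomials, and $R\le\mathrm{poly}(m)$.*

A normalized sum of $R$ independent cosines has error of order $1/R$, which is too large to save any work. To obtain exponential accuracy, we add small parity terms $\beta_j\xi_1\cdots\xi_j$. A fixed-point argument tunes them so that the first $m$ moments become Gaussian.

In each column of $E$ we evaluate (2) on signs and angles that are random affine functions of the row index. This makes the rows pairwise independent, and it turns every term into a character that a fast transform can sum. A maximal coupling then makes each entry exactly Gaussian. With $m=O(\log B)$, it changes at most one entry per column on average.

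**Higher-order independence.** With $t$-wise independent rows, all moments of (1) up to order $t$ agree with those under independent sampling, whenever they exist. Tail bounds derived from those moments therefore carry over as well. For a dense factor $V\in\mathbb R^{D\times K}$, this stronger property is also compatible with nearly linear cost.

**Theorem 2.** *Let $n=\max(B,K)\ge2$, $t\ge1$ and $0<\eta\le1/2$. There are coupled random matrices $E,\hat E\in\mathbb R^{B\times K}$ such that:*

1. *any $t$ or fewer rows of $E$ are independent $\mathcal N(0,I_K)$ vectors;*
2. *$\hat E$ is given by an explicit linear circuit of size $O(t^4n\log n\,\log(n/\eta))$, which can be drawn within the same bound;*
3. *$\Pr(E\ne\hat E)\le\eta$.*

*In particular, taking $\eta=1/n$, there is a matrix with exactly $t$-wise independent Gaussian rows and expected circuit size $O(t^4n\log^2n)$.*

In this theorem the efficient algorithm draws $\hat E$, while $E$ comes from an existence argument. A training run of $J$ steps that uses $\hat E$ coincides with an exactly $t$-wise independent run with probability at least $1-J\eta$.

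The passage from approximate to exact independence rests on the following lemma. Its bound does not depend on the dimension of the variables.

**Lemma 2.** *Let $N$ be the number of subsets of $\{1,\dots,n\}$ of size at most $t$, and let $0<\eta<1$. Let $x_1,\dots,x_n$ be random vectors in $\mathbb R^d$. Suppose that the joint law of any $2t$ or fewer of them is within total variation distance*
$$\delta=\big(\eta/(8N^4)\big)^{t+2}$$
*of independent standard Gaussians. Then the joint law of all $n$ is within distance $\eta$ of a law under which they are exactly $t$-wise independent standard Gaussians.*

**Full independence.** For a dense factor, both constructions draw a linear circuit without looking at $V$ and then apply it to the entries of $V$. We call such a procedure a *linear sampler*. Ordinary reparametrization is another example.

**Theorem 3.** *Let $D\ge K$. Suppose a linear sampler outputs $B$ independent $\mathcal N(0,VV^\top)$ vectors for every $V\in\mathbb R^{D\times K}$. Then almost surely its number of multiplications is at least the real tensor rank of multiplying a $D\times K$ matrix by a $K\times B$ matrix.*

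Take $D=K=B=n$, and let $\omega$ be the exponent of matrix multiplication. The optimal circuit size for full independence is then $n^{\omega+o(1)}$. For $t$-wise independence with $t=n^{o(1)}$, it is $n^{2+o(1)}$ by Theorem 2. Extending our results to full independence by linear samplers would prove $\omega=2$. A recent preprint gives $\omega\le9/4$ [23].

**Computational cost.** Table 1 compares the cost of estimating the reconstruction gradient in a fully connected layer with $D$ weights.

| Algorithm | Covariance | Time | Gradients uncorrelated across examples | Exact for convolutions |
|---|---|---|---|---|
| Shared sample [5] | rank $K$ + diagonal | $O((K+B)D)$ | no | yes |
| Local reparametrization [2] | diagonal | $O(BD)$ | yes | no |
| Flipout [3] | diagonal | $O(BD)$ | no | yes |
| Low-rank local reparametrization [1] | rank $K$ + diagonal | $O(KBD)$ | yes | low-rank part only |
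| Independent samples | any factor | $O(PB+BD)$ | yes | yes |
| **Theorem 1** | rank $K$ + diagonal | $\tilde O((K+B)D)$ | yes | yes |
| **Theorem 1** | any factor | $\tilde O(P+BD)$ | yes | yes |

Table 1: Cost per layer, assuming $M=O(D)$. "Exact" means that each example sees the correct weight distribution.

## 4 Related work

Reparametrized gradients for Bayesian neural networks appear in [4], and factor covariances are studied in [5]. The closest work to ours is [1–3]. Flipout requires a factorized posterior, and its variance contains a term that does not decay with the batch size. Walsh–Hadamard VI [6] gains speed by building a fast transform into the posterior. We put the transform in the noise and leave the posterior unrestricted.

Fastfood [7] and its successors [8, 9] are fast matrices with Gaussian but dependent rows, analyzed for particular kernels. Toeplitz Monte Carlo [10] shares our aim of applying a fixed factor to many samples quickly, but its variance can exceed that of independent sampling by a factor as large as the dimension. Trapdoored matrices [11] are fast and computationally indistinguishable from random matrices under cryptographic assumptions. Our guarantees are exact, unconditional and valid for all integrands. We know of no earlier nearly linear construction with exactly pairwise independent Gaussian rows.

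Several ingredients are classical. Affine hashing for pairwise independence goes back at least to Joffe [18], and we decide comparisons by the series method [19]. Theorem 2 uses the randomized Hadamard transform [12] and the bidiagonal model of a Gaussian matrix [20]. Its contraction step follows the approach of Oliveira [13] to Kac's walk. See also [14] on the mixing of a few columns of that walk.

Rounding almost independent laws to exactly independent ones was introduced for bits by Alon, Goldreich and Mansour [15] and extended to finite alphabets in [16]. The duality that we start from is familiar from [17]. The new step in Lemma 2 is a truncation that removes all dependence on the alphabet. Theorem 3 uses the standard device of differentiating an arithmetic circuit [22].

Convergence of full-covariance black-box VI was proved in [25, 26], building on the variance bound of [24]. Those algorithms spend order $D^2$ operations per gradient evaluation. The method of [27] uses Hessians and dense matrix functions.

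## 5 Consequences for training

**Neural networks.**

**Corollary 1.** *Consider a feed-forward network of fully connected and convolutional layers, with any Gaussian posterior as in Section 2. Correlations between layers are allowed. With the noise of Theorem 1, the estimator (1) has exactly the same mean and covariance as with independent noise, provided its terms are square integrable. Its expected cost is that of ordinary backpropagation on $B$ examples, up to a constant factor, plus $\tilde O(P+B(D+M))$. Beyond the parameters, activations and their gradients, it needs $\tilde O(B+M)$ expected memory.*

Thus, for this term, every rank up to the batch size costs only logarithmic factors more than deterministic training. In fully connected layers one may still sample the diagonal part locally. The resulting estimator has exactly the mean and covariance of the estimator of [1].

The complexity penalty is separate, as it does not involve the data. With an isotropic Gaussian prior and a square triangular $A$, it costs $O(P)$, so the bound above covers the whole gradient of $\mathcal L$. This includes full covariance, and also triangular factors with $K$ dense columns and a diagonal. For the unconstrained factor of [1], the penalty needs a $K\times K$ Gram matrix. That costs $O(K^2D)$ per evaluation, and we do not reduce it.

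**Full-covariance inference.** Let the posterior be proportional to $e^{-U}$, scaled so that $I\preceq\nabla^2U\preceq\kappa I$. Let $q^*$ be its best Gaussian approximation in reverse KL divergence.

**Theorem 4.** *Let $D\ge2$ and $0<\delta\le1$. Given a point within distance $\sqrt D$ of the mode, one can compute the mean and Cholesky factor of a Gaussian $q$ with*
$$\mathbb E\,W_2^2(q,q^*)\le\delta D$$
*using $O(\kappa^2D/\delta)$ evaluations of $\nabla U$ and $O(\kappa^2D^2(\log D)^c/\delta)$ further operations in expectation.*

The optimizer and its gradient count are those of [25]. With independent samples, its arithmetic cost has order $D^3$, or $D^{\omega+o(1)}$ with fast matrix multiplication. For fixed $\kappa$ and $\delta$, our cost matches the size of the output up to logarithmic factors.

## 6 Conclusions

The cost of per-example sampling from a correlated Gaussian is nearly additive in the size of the covariance factor and the size of the batch. Achieving this requires no bias and no extra variance. For dense factors, any polylogarithmic order of independence has circuits of comparable size, while full independence requires matrix multiplication.

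The exponent $c$ given by our proof is large, and per-example weights do not map directly onto shared matrix products on current hardware. Turning the result into a practical speed-up is left for future work. So are an efficient exact sampler for Theorem 2 and its extension to arbitrary sparse factors.

## Broader Impact

This work is theoretical. Cheaper correlated posteriors could improve uncertainty estimates, but accurate gradients do not protect against a poor model or prior.

# A Appendix

## A.1 Omitted proofs

Throughout, $G\sim\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi$. We write $|\cdot|$ for the Euclidean or Frobenius norm.

### Exact pairwise independence

We begin with a helper lemma that matches moments.

**Lemma 3.** *For even $m\ge2$ there is a variable $Y=Q_0(\xi)+\tau\cos\vartheta$ whose first $m$ moments are those of $\mathcal N(0,m^2/4)$. The polynomial $Q_0$ has $\mathrm{poly}(m)$ variables and monomials, $1/\mathrm{poly}(m)\le\tau\le1$, and $|Y|\le\mathrm{poly}(m)$.*

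*Proof. Step 1: a change of variable.* Let $\psi(v)=\Phi^{-1}((1+v)/2)$. This function is odd, and on $[0,1)$ it is the quantile function of $|G|$. Since $\psi'=\sqrt{\pi/2}\,e^{\psi^2/2}$, induction shows that all its derivatives are nonnegative on $[0,1)$.

Put $\rho=1-1/m$, so that $\rho^m\ge1/4$. On the algebra $\mathcal A=\mathbb R[v]/(v^m)$, use the submultiplicative norm
$$\Big\|\sum_{k<m}f_kv^k\Big\|=\sum_{k<m}|f_k|\rho^k.$$
Regard $z=\psi(v)$ as an element of $\mathcal A$. Taylor's theorem and the bound $\Pr(|G|>y)\le e^{-y^2/2}$ give
$$\|z\|\le\psi(\rho)\le L:=\sqrt{2\log m},\qquad L\ge1.$$
Every power series $F(z)=\sum F_kz^k$ defines an element of $\mathcal A$ with norm at most $|F|_L:=\sum|F_k|L^k$. Because $\psi'(0)\neq0$, this element is zero exactly when $F\equiv0\pmod{z^m}$.

*Step 2: a coarse half-normal variable.* Let $h$ be a power of two, and let $a$ be uniform on $\{\psi(i/h):0\le i<h\}$. It is a function of $\log_2h$ signs, so it has at most $h$ monomials. It is also stochastically dominated by $|G|$. Monotonicity of $\psi$ and Cauchy–Schwarz give
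$$\big|\mathbb Ee^{z|G|}-\mathbb Ee^{za}\big|_L=\mathbb Ee^{L|G|}-\mathbb Ee^{La}\le\int_{1-1/h}^1e^{L\psi(u)}du\le\sqrt{2/h}\;e^{L^2}.$$
Define
$$C(z)=e^{-z^2/2}\,\mathbb E\cosh(za),\qquad S(z)=e^{-z^2/2}\,\mathbb E\sinh(za).$$
We have $e^{-z^2/2}\mathbb Ee^{z|G|}=2\Phi(z)=1+v$. Separating even and odd parts yields
$$C=1+zC_1,\qquad S=v+zS_1,\qquad |C_1|_L,\ |S_1|_L\le\Delta:=\sqrt{2/h}\;m^3.\tag{3}$$

*Step 3: parity blocks.* For each odd $j<m$, take fresh signs and fresh copies of $a$, and set
$$Y_j=\sum_{i=1}^j\xi_ia_i+\beta_j\,\xi_1\cdots\xi_j,\qquad Y=\tau\cos\vartheta+\sum_jY_j.$$
For a sign $\chi$ we have $e^{z\beta\chi}=\cosh(\beta z)+\chi\sinh(\beta z)$. Also, the odd integers below $m$ sum to $m^2/4$. Hence
$$e^{-m^2z^2/8}\,\mathbb Ee^{zY}=I_0(\tau z)\prod_j\big(C^j\cosh\beta_jz+S^j\sinh\beta_jz\big),\tag{4}$$
where $I_0(y)=\mathbb Ee^{y\cos\vartheta}$.

Write the factors on the right as $1+zF_0$ and $1+zF_j$, and write their product as $1+z\Psi$. The series $F_0$, $F_j$ and $\Psi$ are odd, and
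$$F_j=\frac{C^j-1}{z}\cosh\beta_jz+\frac{\cosh\beta_jz-1}{z}+S^j\,\frac{\sinh\beta_jz}{z}.$$
It suffices to make $\Psi=0$ in $\mathcal A$, since (4) is then $1$ modulo $z^{m+1}$.

*Step 4: the fixed point.* Identify the coefficients with the odd element $\beta=\sum_j\beta_jv^j$ of $\mathcal A$. Suppose that
$$\tau L\le1,\qquad\Delta\le\tau^2/m^2,\qquad\|\beta\|\le\tau.$$
Then $\sum|\beta_j|\le4\tau$ and $mL\Delta\le1$. With absolute implied constants, (3) gives
$$\|(C^j-1)/z\|=O(m\Delta),\qquad\|S^j-v^j\|=O(mL\Delta).$$
The Taylor series of the remaining functions give $\|F_0\|=O(\tau^2L)$ and
$$\Big\|\frac{\cosh\beta_jz-1}{z}\Big\|+\Big\|\frac{\sinh\beta_jz}{z}-\beta_j\Big\|=O(\beta_j^2L).$$
Therefore $\|F_j-\beta_jv^j\|=O(m\Delta+\beta_j^2L)$. Summing, now with the index $0$ included,
$$\Big\|\sum F_j-\beta\Big\|=O(\tau^2L),\qquad\sum\|F_j\|=O(\tau).$$
Expanding the product gives
$$\Big\|\Psi-\sum F_j\Big\|\le\sum_{k\ge2}\frac{L^{k-1}}{k!}\Big(\sum\|F_j\|\Big)^k=O(\tau^2L).$$
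So $\|\Psi-\beta\|\le C_0\tau^2L$ for an absolute constant $C_0\ge1$.

Choose $\tau=1/(C_0L)$, and then choose $h=\mathrm{poly}(m)$ so that $\Delta\le\tau^2/m^2$. The continuous map $\beta\mapsto\beta-\Psi$ sends the ball of odd elements with $\|\beta\|\le\tau$ into itself. By Brouwer's theorem it has a fixed point, and there $\Psi=0$.

The polynomial has at most $m^2h/4+m$ monomials. Finally, $a\le\sqrt{2\log h}$, so $|Y|\le\mathrm{poly}(m)$. ∎

*Proof of Lemma 1.* Let $\bar Y=2Y/m$. Its cosine has coefficient $\tau_0=2\tau/m\le1$, and $|\bar Y|\le a_0$ for some $1\le a_0\le\mathrm{poly}(m)$. Let $X$ be $R^{-1/2}$ times a sum of $R$ independent copies of $\bar Y$. It has the form (2) and is supported on $[-a_1,a_1]$, where $a_1=a_0\sqrt R$.

The Bessel function $J_0(y)=\mathbb Ee^{iy\cos\vartheta}$ equals $1-y^2/4+O(y^4)$ near zero. It has modulus below one elsewhere and is $O(|y|^{-1/2})$ at infinity. Thus $|J_0(y)|\le(1+c_0y^2)^{-1/4}$ for an absolute $c_0\in(0,1]$. The characteristic function $f$ of $X$ therefore satisfies
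$$|f(y)|\le(1+c_0\tau_0^2y^2/R)^{-R/4}.\tag{5}$$
The same upper bound holds for $e^{-y^2/2}$. Take $R=\lceil40+4ma_0^2/(c_0\tau_0^2)\rceil$.

By Lemma 3 and Taylor's theorem, the characteristic functions of $\bar Y$ and $G$ differ at $u$ by at most $2(a_0|u|)^m/m!$. Hence
$$|f(y)-e^{-y^2/2}|\le2R/m!\qquad\text{for }|y|\le\sqrt R/a_0.$$
For larger $|y|$, use $1+x\ge2^x$ on $[0,1]$. The right side of (5) is then at most
$$2^{-m}(1+c_0\tau_0^2y^2/R)^{-1}.$$
Fourier inversion shows that $X$ has a continuous density $p$ with $\sup|p-\varphi|\le\mathrm{poly}(m)2^{-m}$. The total variation distance is $\int(p-\varphi)_+\le2a_1\sup|p-\varphi|$. ∎

**Lemma 4.** *There is a randomized map that turns $X$ into an exact $\mathcal N(0,1)$ variable. It takes $\mathrm{poly}(m)$ expected operations and changes its input with probability at most $\mathrm{poly}(m)2^{-m}$.*

*Proof.* Given $x$, draw $u$ uniformly from $[0,1]$, and keep $x$ if $up(x)\le\varphi(x)$. Otherwise draw independent pairs $(y,u')$, with $y$ Gaussian and $u'$ uniform, until $u'\varphi(y)>p(y)$. Then return $y$.

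The output has density $\min(p,\varphi)+(\varphi-p)_+=\varphi$. The loop is entered with probability equal to the total variation distance, and each round succeeds with that same probability. So the unconditional expected number of rounds is one.

It remains to decide the comparisons. Outside $[-a_1,a_1]$ we have $p=0$. Inside,
$$p(x)=\frac1{2a_1}\sum_{j\in\mathbb Z}f(\pi j/a_1)e^{-i\pi jx/a_1}.$$
By (5), $|f(y)|\le(\mathrm{poly}(m)/|y|)^{20}$. Thus $\mathrm{poly}(m)\zeta^{-1/19}$ terms give accuracy $\zeta$. By (4), each term is an explicit trigonometric expression times a power of $J_0$. The Maclaurin series of $J_0$ evaluates it accurately enough in $\mathrm{poly}(m)\zeta^{-1/19}$ operations. So $p$ can be evaluated to accuracy $\zeta$ at cost at most $\mathrm{poly}(m)\zeta^{-1/2}$.

Try $\zeta=1/2,1/4,\dots$ until the comparison is decided. The points $(x,up(x))$ and $(y,u'\varphi(y))$ have planar density at most one. A comparison is therefore undecided at accuracy $\zeta$ with probability $O(a_1\zeta)$. Summing over $\zeta$ gives expected cost $\mathrm{poly}(m)$ per comparison. Wald's identity bounds the total cost. ∎

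*Proof of Theorem 1.* We may round $B$ up to a power of two and discard the extra rows. Choose an even $m=O(\log B)$ for which the probability in Lemma 4 is at most $1/B$. Index the rows by $b\in\{0,\dots,B-1\}$, and identify $b$ with its vector of binary digits.

The columns are drawn independently. Within a column, set
$$\xi_i(b)=(-1)^{u_i+\langle w_i,b\rangle},\qquad\vartheta_r(b)=u'_r+b\,w'_r\pmod{2\pi}.$$
Here $u_i$ and $w_i$ are uniform bits and bit vectors, and $u'_r,w'_r$ are uniform angles, all independent. Let $\tilde E$ be the matrix obtained by evaluating (2) at these values. Apply Lemma 4 to each entry with independent randomness, and call the result $E$.

*Distribution.* For $b\ne b'$, each pair $(\xi_i(b),\xi_i(b'))$ is uniform, and so is each pair $(\vartheta_r(b),\vartheta_r(b'))$. The $2M$ entries in any two rows of $\tilde E$ are therefore independent copies of $X$. The corresponding entries of $E$ are independent standard Gaussians.

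*Multiplication.* As a function of $b$, each monomial in the $\xi_i(b)$ is a signed Walsh character. To apply the polynomial part of $\tilde E_I$ to a vector, accumulate $|I|\,\mathrm{poly}(m)$ coefficients by character and perform one Walsh–Hadamard transform.

The cosine part is the real part of a sum $\sum_jc_jz_j^b$ with $|I|R$ terms. Split these into groups of at most $B$ terms. Each group is a transposed Vandermonde product. It costs $O(B\log^2B)$ by fast multipoint evaluation and transposition [22].

Finally, $E_I-\tilde E_I$ has at most $|I|$ nonzero entries in expectation. The total cost is $\tilde O(|I|+B)$. Transposing the three operations gives the same bound for $E_I^\top$.

*Representation.* Each column is computed and corrected in $\tilde O(B)$ expected operations. We retain only its characters, angles and corrections, which take $\tilde O(1)$ expected space.

For the last assertion, apply part 3 to each row of $A$, with $I$ its set of stored positions. ∎

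### Higher-order independence

*Proof of Lemma 2.* Let $\mathsf P$ be the given joint law and $\pi$ the product law. We write $\pi f$ for an expectation. First suppose that each variable takes finitely many values and that $\pi$ is any product law of full support.

*Step 1: duality.* Let $\mathcal S$ be the collection of subsets of size at most $t$. Let $\mathcal C$ be the set of laws with the same marginals as $\pi$ on every $T\in\mathcal S$. Say that a function has degree $t$ if it is a sum of functions of $x_T$ with $T\in\mathcal S$.

By the minimax theorem, the distance from $\mathsf P$ to $\mathcal C$ is
$$\max_{0\le\phi\le1}\Big(\min_{\nu\in\mathcal C}\nu\phi-\mathsf P\phi\Big).$$
By linear programming duality, the inner minimum equals $\pi h$ for some $h\le\phi$ of degree $t$. Put $g=1-h\ge0$. Since $1-\phi\le\min(g,1)$, it is enough to prove
$$\mathsf P\min(g,1)\le\pi g+\eta\tag{6}$$
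for every nonnegative $g$ of degree $t$. We may assume that $\pi g\le1$.

Let $g_T=\pi(g\mid x_T)\ge0$. The Hoeffding decomposition gives
$$g=\sum_{S\in\mathcal S}\sum_{T\subseteq S}(-1)^{|S\setminus T|}g_T=\sum_{T\in\mathcal S}c_Tg_T,\qquad|c_T|\le N.$$

*Step 2: exceptional events.* Set $\rho=\eta/(8N^3)$ and $\Lambda=(N/\rho)^t/\rho$. By downward induction on $|T|$, define an event depending only on $x_T$:
$$Z_T=\{g_T>\Lambda\}\ \cup\bigcup_{S\in\mathcal S,\ S\supsetneq T}\{\pi(Z_S\mid x_T)>\rho\}.$$
Markov's inequality and the same induction give
$$\pi(Z_T)\le(N/\rho)^{t-|T|}/\Lambda\le\rho.$$

Let $u_T$ equal $g_T$ if no $Z_{T'}$ with $T'\subseteq T$ occurs, and let it equal zero otherwise. Then $0\le u_T\le\Lambda$. We claim that
$$\pi(u_T1_{Z_S})\le\rho\qquad\text{for all }S,T\in\mathcal S.\tag{7}$$
If $S\subseteq T$, the left side is zero. Otherwise $S\cap T\subsetneq S$, and $Z_{S\cap T}$ does not occur where $u_T\neq0$. At such points, because $\pi$ is a product law,
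$$\pi(Z_S\mid x_T)=\pi(Z_S\mid x_{S\cap T})\le\rho.$$
Together with $\pi u_T\le1$, this proves (7).

*Step 3: comparison.* Define
$$\tilde g=\sum_Tc_Tu_T,\qquad e=\Big(1+N\sum_Tu_T\Big)\sum_S1_{Z_S}.$$
If no exceptional event occurs, then $\tilde g=g$. Otherwise $e\ge1+|\tilde g|$. So at every point
$$\min(g,1)\le\tilde g+e\le g+2e.$$
By (7), $\pi e\le2N^3\rho$. Each term of $\tilde g+e$ is bounded and depends on at most $2t$ variables, so the hypothesis gives
$$\mathsf P(\tilde g+e)\le\pi(\tilde g+e)+3N^3\Lambda\delta.$$
Since $\Lambda\le(8N^4/\eta)^{t+1}$, we conclude that
$$\mathsf P\min(g,1)\le\pi g+4N^3\rho+3N^3\Lambda\delta\le\pi g+\eta.$$
This is (6).

*Step 4: continuous variables.* Partition $[-j,j)^d$ into cubes of side $2^{-j}$, with its complement as one more cell. Apply the finite case to the cell labels. In both the given law and the rounded law, replace each label independently by a Gaussian draw conditioned on that cell.

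This gives laws $\mathsf P_j$ and $\nu_j$ at distance at most $\eta$, where $\nu_j$ is $t$-wise independent Gaussian. As $j\to\infty$, $\mathsf P_j$ converges weakly to $\mathsf P$. The $\nu_j$ are tight, and any subsequential limit has the same marginals on $\mathcal S$. Total variation distance is lower semicontinuous under weak convergence, so such a limit is within $\eta$ of $\mathsf P$. ∎

For the next lemma, let $n$ and $s$ be powers of two with $256k^2\le s\le n$. A *round* is the random orthogonal matrix
$$O=\Gamma\,\Pi H\Sigma.$$
Here $\Sigma$ is a diagonal matrix of uniform signs, $H$ is the normalized Hadamard matrix, and $\Pi$ is a uniform permutation. The matrix $\Gamma$ is block diagonal with Haar orthogonal $s\times s$ blocks. All choices are independent. A *frame* is an $n\times k$ matrix with orthonormal columns.

**Lemma 5.** *For any frames $X$ and $Y$, $W_2^2(OX,OY)\le\frac12|X-Y|^2$.*

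*Proof.* Put $\Delta=X-Y$. Apply the same $\Pi H\Sigma$ to $X$, $Y$ and $\Delta$, and let $X_I,Y_I,\Delta_I$ be the resulting rows in a given block $I$.

Let $P_I$ be the coordinate projection onto this block. Write
$$H^\top\Pi^\top P_I\Pi H=(s/n)I_n+Z.$$
The matrix $Z$ is symmetric with zero diagonal. Each off-diagonal entry is $1/n$ times a sum of $s$ signs drawn without replacement from a balanced list, so $\mathbb EZ_{ij}^2\le s/n^2$. Let $\tilde Z=\Sigma Z\Sigma$. For vectors $u$ and $w$,
$$\mathbb E(u^\top\tilde Zw)^2=\sum_{i<j}\mathbb EZ_{ij}^2\,(u_iw_j+u_jw_i)^2\le\frac{2s}{n^2}|u|^2|w|^2.\tag{8}$$

Let $F_X=X_I^\top X_I$ and $F_Y=Y_I^\top Y_I$. Call the block bad if $\lambda_{\min}(F_X)<s/(2n)$. We have
$$F_X-\tfrac snI_k=X^\top\tilde ZX,\qquad F_X-F_Y=\Delta^\top\tilde ZX+Y^\top\tilde Z\Delta,$$
$$|\Delta_I|^2=\tfrac sn|\Delta|^2+\mathrm{tr}(\Delta^\top\tilde Z\Delta).$$
Apply (8) to pairs of columns. With the inequalities of Markov and Minkowski, this gives
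$$\Pr(\text{bad})\le\frac{8k^2}s,\qquad\mathbb E|F_X-F_Y|^2\le\frac{8sk}{n^2}|\Delta|^2,\qquad(\mathbb E|\Delta_I|^4)^{1/2}\le\frac{2s}n|\Delta|^2.$$

On a bad block, use the same Haar matrix $\Gamma_I$ for both frames. On a good block, polar decomposition gives orthogonal $s\times s$ matrices $Q_X,Q_Y$ with
$$X_I=Q_X\begin{pmatrix}F_X^{1/2}\\0\end{pmatrix},\qquad Y_I=Q_Y\begin{pmatrix}F_Y^{1/2}\\0\end{pmatrix}.$$
Use $\Gamma_I$ for $X$ and $\Gamma_IQ_XQ_Y^\top$ for $Y$. Haar invariance makes this a valid coupling.

The distance on a good block becomes $|W|$, where $W=F_X^{1/2}-F_Y^{1/2}$. Take the inner product of the identity $F_X-F_Y=F_X^{1/2}W+WF_Y^{1/2}$ with $W$. This shows that $|W|^2\le(2n/s)|F_X-F_Y|^2$.

Sum over the $n/s$ blocks, using Cauchy–Schwarz for the bad ones. The expected squared distance is at most
$$\Big(\frac{16k}s+2\sqrt{\frac{8k^2}s}\Big)|\Delta|^2\le\tfrac12|\Delta|^2.\qquad∎$$

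*Proof of Theorem 2.* Round $n$ up to a power of two. It suffices to construct $n\times n$ matrices and keep a corner. Let $k=2t$, and let $s$ be the least power of two that is at least $256k^2$. If $s>n$, a dense Gaussian matrix already meets the bound. So assume that $s\le n$.

*Step 1: Wasserstein approximation.* Let $O_1$ and $O_2$ be independent products of $r$ independent rounds. The uniform law on frames is invariant under a round, and two frames have squared distance at most $4k$. By Lemma 5, each $O_i$ maps any fixed frame to within $W_2$ distance $2\sqrt k\,2^{-r/2}$ of the uniform law.

Let $T$ be bidiagonal with independent entries $\chi_n,\dots,\chi_1$ on the diagonal and $\chi_{n-1},\dots,\chi_1$ below it. Householder bidiagonalization of a standard Gaussian matrix produces this law [20]. Consequently, if $O_1^*$ and $O_2^*$ are independent Haar matrices, then $O_2^*TO_1^*$ has independent standard Gaussian entries. Also $\mathbb E|T|^2=n^2$.

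Let $X$ consist of $k$ distinct coordinate vectors. In $O_2TO_1X$, first replace $O_1$ by $O_1^*$. Next, write $TO_1^*X$ as a frame times a $k\times k$ matrix of operator norm at most $|T|$, and replace $O_2$ by $O_2^*$. Each replacement costs at most $2n\sqrt k\,2^{-r/2}$ in $W_2$. So any $k$ columns of $O_2TO_1$ are within distance
$$w=4n\sqrt k\,2^{-r/2}$$
of independent standard Gaussian vectors.

*Step 2: total variation.* Let $G_0$ be an independent $n\times k$ standard Gaussian matrix. Let $\mathcal V$ be the $k\times n$ Vandermonde matrix with entries $b^j$, for $0\le j<k$ and $1\le b\le n$. Define
$$\hat E^\top=O_2TO_1+\gamma\,G_0\mathcal V.$$
The matrix $\mathcal VX$ is a nonsingular integer matrix of norm at most $n^k$. Its least singular value is therefore at least $n^{-k^2}$.

Two Gaussians with identity covariance have total variation distance at most the distance between their means. Let $G_1$ be another $n\times k$ standard Gaussian matrix. Conditioning on the coupling from Step 1 gives
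$$d_{TV}(\hat E^\top X,\ G_1+\gamma G_0\mathcal VX)\le wn^{k^2}/\gamma.$$
Conditioning on $G_0$ gives
$$d_{TV}(G_1+\gamma G_0\mathcal VX,\ G_1)\le\gamma n^{k+1}.$$

Take $\delta$ as in Lemma 2, where $N\le(n+1)^t$, and set $\gamma=\delta/(2n^{k+1})$. The two errors sum to at most $\delta$ for some
$$r=O(t^2\log n+t\log(1/\eta)).$$
Lemma 2 and a maximal coupling now give $E$.

*Step 3: cost.* A Haar block can be drawn and applied as a product of reflections in $O(s^2)$ operations [21]. A round thus costs $O(n(\log n+t^2))$, and the smoothing term costs $O(nk)$. This gives the stated bound for $\hat E^\top$, and for $\hat E$ by transposition. When $E\ne\hat E$, use a dense circuit for $E$. For $\eta=1/n$, this adds $O(n)$ to the expected size. ∎

### Full independence

*Proof of Theorem 3.* Let $\mathcal T:\mathbb R^{D\times K}\to\mathbb R^{D\times B}$ be the random linear map computed by the sampler. Almost surely, for every rational $u\in\mathbb Q^D$ and every $k$, each column of $\mathcal T(ue_k^\top)$ is a multiple of $u$. A linear map for which every nonzero rational vector is an eigenvector is a scalar. Hence $\mathcal T(V)=VE^\top$ for a random matrix $E$. Taking $V$ of full column rank shows that $E$ has independent Gaussian entries.

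Apart from their constants, there are only countably many circuits. Fix one that is used with positive probability, and suppose it has $r$ multiplications. Let $\mathcal T_c$ be the map that it computes with constants $c\in\mathbb R^r$.

The constants for which $\mathcal T_c$ has the form $V\mapsto VE(c)^\top$ form a real algebraic set, on which $E(c)$ is polynomial. Its image has positive Lebesgue measure, because $E$ has a density. A real algebraic set is a finite union of smooth manifolds. By Sard's theorem, $c\mapsto E(c)$ is a submersion at some point of one of them. It therefore has a smooth local section $E\mapsto c(E)$.

Differentiate the identity $\mathcal T_{c(E)}(V)=VE^\top$ at one point, in an arbitrary direction $\Delta$:
$$V\Delta^\top=\sum_{i=1}^r dc_i(\Delta)\,\frac{\partial\mathcal T_c}{\partial c_i}(V)=\sum_{i=1}^r dc_i(\Delta)\,x_i(V)\,Y_i.$$
Here $x_i(V)$ is the linear form that enters multiplication $i$. The matrix $Y_i$ is the sensitivity of the output to the result of that multiplication. It does not depend on $V$, because the circuit is linear. We have written matrix multiplication as a sum of $r$ tensors of rank one. ∎

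## A.2 Computational cost

*Proof of Corollary 1.* Condition on the minibatch and the parameters. Term $b$ of (1) is then a function of $\epsilon_b$ alone. Theorem 1 preserves the law of each term and makes distinct terms uncorrelated. So the conditional mean and covariance are unchanged, and therefore so are the unconditional ones. The same argument applies when each example also has its own independent local noise.

Process each layer one weight at a time. Let $I_d$ be the stored positions in row $d$ of $A$. The $B$ sampled values of weight $d$ form the vector
$$\mu_d\mathbf 1+E_{I_d}A_{d,I_d}^\top,$$
which costs $\tilde O(|I_d|+B)$ to compute. Multiply each value by the relevant inputs of its example, add the products to the layer's outputs, and discard the values. In a convolution, an example uses the same value at every spatial position, so the dependence between patches is exact.

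In the backward pass, recompute these values to propagate gradients to the inputs. Form the $B$ derivatives $(g_{b,d})_b$ and apply $E_{I_d}^\top$ to obtain row $d$ of $\hat\nabla_A$. Their sum is entry $d$ of $\hat\nabla_\mu$.

The work on activations is that of ordinary backpropagation. The remaining work sums to $\tilde O(P+BD)$, plus $\tilde O(BM)$ to draw $E$. The only extra storage is the representation of $E$ and the workspace for one weight. ∎

## A.3 Full-covariance inference

*Proof of Theorem 4.* The argument follows [24, 25]. We include it to show that it needs only pairwise independence.

Let $A$ be lower triangular. Up to a constant, the objective to be minimized is $f+h$, where
$$f(\lambda)=\mathbb EU(\mu+A\epsilon),\qquad h(\lambda)=-\sum_d\log A_{dd},$$
and $h=\infty$ unless the diagonal is positive. Since $\mathbb E|\mu+A\epsilon|^2=|\lambda|^2$, the function $f$ is $1$-strongly convex and $\kappa$-smooth.

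Let $\lambda^*$ minimize $f+h$. Let $\bar\theta$ be the mode and put $\bar\lambda=(\bar\theta,0)$, so that $\nabla f(\bar\lambda)=0$. Strong convexity and optimality give
$$|\lambda^*-\bar\lambda|^2\le\langle\nabla f(\lambda^*),\lambda^*-\bar\lambda\rangle=-\langle\nabla h(\lambda^*),\lambda^*-\bar\lambda\rangle=D.$$

Let $\hat g$ be the average of $B=D$ reparametrized gradients of $f$, using a fresh matrix from Theorem 1. It is unbiased. By pairwise independence,
$$\mathbb E|\hat g-\nabla f(\lambda)|^2\le\frac1D\,\mathbb E\big[(1+|\epsilon|^2)\,|\nabla U(\mu+A\epsilon)|^2\big].$$
Using $|\nabla U(\theta)|\le\kappa|\theta-\bar\theta|$ and Gaussian fourth moments, this is at most
$$\frac{D+3}D\,\kappa^2|\lambda-\bar\lambda|^2\le8\kappa^2\big(|\lambda-\lambda^*|^2+D\big).$$

Start with the given point as the mean and with $A=0$. Iterate
$$\lambda_{j+1}=\mathrm{prox}_{\gamma_jh}(\lambda_j-\gamma_j\hat g_j),\qquad\gamma_j=\frac2{j+18\kappa^2}.$$
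The proximal map replaces each diagonal entry $x$ by $(x+\sqrt{x^2+4\gamma_j})/2$ and is nonexpansive. The exact gradient step is a contraction with factor $1-\gamma_j$, and $\lambda^*$ is a fixed point of the exact iteration.

Put $e_j=\mathbb E|\lambda_j-\lambda^*|^2$. Since $\gamma_j\le1/(9\kappa^2)$,
$$e_{j+1}\le(1-\gamma_j)^2e_j+8\kappa^2\gamma_j^2(e_j+D)\le(1-\gamma_j)e_j+8\kappa^2\gamma_j^2D.$$
We have $e_0\le4D$, so induction gives
$$e_j\le\frac{72\kappa^2D}{j+18\kappa^2}.$$

Coupling the two Gaussians through the same $\epsilon$ shows that $W_2(q_{\lambda_j},q^*)\le|\lambda_j-\lambda^*|$. Thus $\lceil72\kappa^2/\delta\rceil$ steps suffice. Each step uses $D$ gradient evaluations and, by Theorem 1, $O(D^2(\log D)^c)$ further operations in expectation. ∎
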